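# Exact Nested Logit Assortment Optimization with Perturbed Revenues: Near-Linear Expected Time for Bounded Dissimilarities and Polynomial Weight Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Alfandari, Hassanzadeh and Ljubić gave an exact method for assortment optimization under the Nested Logit model with arbitrary dissimilarity parameters and within-nest no-purchase options. The problem is NP-hard, and their method comes with no polynomial running-time guarantee. We give a deterministic algorithm that is also exact on every instance, and prove that it is fast when revenues are slightly random.

Consider $m$ nests of $n$ products. Suppose that each revenue lies in $[0,1]$ and has density at most $\phi$ given the other revenues, while all other data are chosen by an adversary. The expected number of arithmetic operations is then $O(\Gamma^2\phi\, mn\log(2n\kappa)\log^2(2\Gamma\phi n))$. Here $\Gamma\ge1$ bounds the dissimilarity parameters and $\kappa$ bounds the ratio of product weights within a nest. Per-nest cardinality limits of at most $K$ cost a further factor $K$.

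For each fixed dissimilarity parameter other than one, large $\phi$ and $n\ge2\log_2\phi$, the unconstrained bound is optimal up to logarithms among methods that list a solution of each nest's parameterized subproblem for every parameter value. For unconstrained instances with arbitrary revenues and bounded $\Gamma$, we also obtain a randomized $(1-\varepsilon)$-approximation in expected time $mn/\varepsilon$, up to factors logarithmic in $n$, $1/\varepsilon$ and ratios of the data.

**Keywords:** combinatorial optimization, assortment optimization, nested logit, fractional programming, smoothed analysis.

## 1. Introduction

A seller who decides which products to offer must account for the way customers substitute between them. Under the multinomial logit model, it is optimal to offer all products above some revenue threshold [19]. The Nested Logit model describes richer substitution: products are grouped into nests, and a customer picks a nest before picking a product. Revenue thresholds remain optimal if every dissimilarity parameter is at most one and no customer leaves a chosen nest without buying. Dropping either condition makes the problem NP-hard [6]. This paper concerns exact optimization without these conditions.

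### 1.1. Problem definition

Let $M=\{1,\dots,m\}$ index the nests and $N=\{1,\dots,n\}$ the products of each nest. Product $k$ of nest $i$ has weight $v_{ik}>0$ and revenue $r_{ik}\ge0$. Nest $i$ has no-purchase weight $v_{i0}\ge0$ and dissimilarity parameter $\gamma_i>0$. The outside option has weight $V_0\ge0$. For $S\subseteq N$, put

$$v_i(S)=\sum_{k\in S}v_{ik},\qquad V_i(S)=v_{i0}+v_i(S),\qquad W_i(S)=\sum_{k\in S}v_{ik}r_{ik}.$$

The problem, called AOPNL in [1], is

$$Z=\max_{S_i\in\mathcal C_i,\ i\in M}\Pi(S_1,\dots,S_m),\qquad \Pi(S_1,\dots,S_m)=\frac{\sum_iV_i(S_i)^{\gamma_i-1}W_i(S_i)}{V_0+\sum_iV_i(S_i)^{\gamma_i}}.\tag{1}$$

A nest with $V_i(S_i)=0$ contributes zero to both sums, and $0/0=0$. The family $\mathcal C_i$ consists either of all subsets of $N$ (the *unconstrained* case) or of those with at most $K_i$ products, where $1\le K_i\le n$. Let $K$ be the largest such limit, with $K=1$ if there is none. We also write

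$$\Gamma=\max\{1,\gamma_1,\dots,\gamma_m\},\qquad \kappa=\max_{i\in M,\ k,k'\in N}\frac{v_{ik}}{v_{ik'}},\qquad \ell=\min\{n+1,\ 2+\log_2(n\kappa)\}.$$

Random revenues are **$\phi$-smooth** if each lies in $[0,1]$ and, conditionally on all the others, has a density bounded by $\phi$. Necessarily $\phi\ge1$. For example, an adversary may assign to each product a subinterval of $[0,1]$ of length $1/\phi$, from which its revenue is drawn uniformly and independently. All other data are fixed.

Running times count real arithmetic operations, comparisons and evaluations of $V^{\gamma_i}$ at unit cost.

### 1.2. Motivation and main contribution

The exact method of Alfandari et al. [1] searches over the optimal revenue $\lambda$. For each trial value, it solves one nonlinear subproblem per nest by branch-and-bound. It solves some instances with 5,000 products per nest, yet reaches a one-hour limit on others with 250. Its analysis does not bound the size of the search trees. Cardinality and capacity constraints with $\gamma_i>1$ are left open in [1].

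Our main result, Theorem 1, is an algorithm that is exact on every instance of (1) and has expected running time

$$O\big(K\,\Gamma^2\phi\,\ell\; mn\,\log^2(2\Gamma\phi n)\big)\tag{2}$$

for $\phi$-smooth revenues. Since $\ell\le n+1$, this is polynomial in $m,n,\Gamma,\phi$ whatever the weights are. Without constraints, it is $O(\phi\, mn\log^3(2\phi n))$ when $\Gamma$ is bounded and $\kappa$ is polynomial in $n$. For constant $\phi$, this is within logarithmic factors of the time needed to read the input.

The proof has three steps.

1. The subproblems of a nest, for all $\lambda$ at once, reduce to at most $\ell$ parametric problems with a quadratic penalty on total weight.
2. The value function of each such problem has $O(\Gamma^2\phi n)$ linear pieces in expectation, for any weights.
3. Adding a product changes this function by only a few cuts and translations. They can be found and performed without reading the whole function.

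Section 4 contains three further results. Theorem 2 shows that, for fixed $\gamma\ne1$, large $\phi$ and $n\ge2\log_2\phi$, the largest possible expected number of candidate assortments needed by an unconstrained nest is $\Theta(\phi n)$. Theorem 3 gives an approximation scheme for unconstrained instances with arbitrary revenues. Proposition 9 treats per-nest integer capacities under smooth revenues, in time proportional to the capacity.

Section 2 gives the reduction and the algorithm, and Section 3 analyzes the quadratic subproblem. Section 5 concludes. The proofs for Section 4 are in the Appendix.

### 1.3. Related literature

Davis et al. [6] identified the polynomial and NP-hard cases and gave approximation guarantees. They, and Gallego and Topaloglu [10], build a list of candidate assortments for each nest and then combine the lists. We follow this scheme. Désir et al. [7] gave approximation schemes for capacitated problems, and Segev [16] obtained a fully polynomial one for the capacitated problem with general parameters. Kunnumkal [11] gave performance guarantees under per-nest cardinality limits, also with general parameters.

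Among exact methods, the closest to ours is [1]. Pham and Mai [14] recently developed branch-and-cut methods for the generalized nested logit model with linear constraints and dissimilarity parameters at most one. We know of no earlier exact method for the NP-hard cases of (1) with a proved smoothed polynomial running time.

**Table 1: Results covering NP-hard cases**

| Work | Dissimilarity | Solution | Running time |
|---|---|---|---|
| [6, 11] | any | approximate | polynomial |
| [16] | any | $1-\varepsilon$ | fully polynomial |
| [1] | any | exact | branch-and-bound |
| [14] | at most one | exact | branch-and-cut |
| Theorem 1 | any | exact | (2) in expectation, for $\phi$-smooth revenues |

Smoothed analysis is due to Spielman and Teng [18]. The bounded-density model comes from Beier and Vöcking [3], who analyzed the knapsack algorithm of Nemhauser and Ullmann [13]. That algorithm scans a list of Pareto-optimal solutions once per item, in expected time $O(\phi n^3)$ [2]. General results turn pseudo-polynomial algorithms for linear objectives into smoothed polynomial ones [4, 15]. They do not give (2). Our objective is nonlinear, and the coefficient $v_{ik}r_{ik}$ has density bound $\phi/v_{ik}$, which degrades with the spread of the weights.

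Our count of breakpoints uses the conditioning argument of [4], in a parametric form similar to that of Brunsch et al. [5]. Discarding intervals by a slope bound is a standard idea in Lipschitz optimization [17], and the data structure is classical [9, 20].

## 2. Fractional programming approach

If some revenue exceeds one, we divide all revenues by the largest. In Sections 2 and 3, revenues therefore lie in $[0,1]$ and $Z\le1$. Propositions 1 and 2 do not need this normalization.

### 2.1. Problem reformulation

As in [1, 6, 8], define

$$f_{i,\lambda}(S)=V_i(S)^{\gamma_i-1}W_i(S)-\lambda V_i(S)^{\gamma_i},\qquad F_i(\lambda)=\max_{S\in\mathcal C_i}f_{i,\lambda}(S).$$

A *candidate list for $[0,\Lambda]$* is a list of pairs $(V_i(S),W_i(S))$ with $S\in\mathcal C_i$, sorted by first coordinate, that includes a maximizer of $f_{i,\lambda}$ for every $\lambda\in[0,\Lambda]$. Such lists can be combined by the prune-and-search technique of Megiddo [12].

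**Proposition 1.** *Suppose that $Z\le\Lambda$ and that each nest has a candidate list for $[0,\Lambda]$. Then one entry per list, together forming an optimal solution, can be found in time linear in the total length of the lists.*

*Proof.* Let $A$ and $D$ be the numerator and denominator in (1). Then

$$F(\lambda):=-\lambda V_0+\sum_iF_i(\lambda)=\max\,(A-\lambda D).$$

Since $D=0$ implies $A=0$, for $\lambda\ge0$ we have $F(\lambda)>0$ exactly when $\lambda<Z$. Restricting the maximum to the lists gives a function $\tilde F\le F$ that equals $F$ on $[0,\Lambda]$, so $\tilde F$ has the same property.

If $Z=0$, any selection is optimal. Otherwise, take a selection attaining $\tilde F$ on a left neighborhood of $Z$. Its value $A-\lambda D$ is positive there and zero at $Z$. Hence $D>0$ and $A/D=Z$.

To find it, compute the upper envelope of each list. This takes linear time because the lines are sorted by slope. Maintain an interval $(a,b]$ containing $Z$, and shrink it by evaluating $\tilde F$ at the median of the breakpoints in $(a,b)$. Nests with no such breakpoint are absorbed into one affine term. A round takes time linear in the number of remaining breakpoints and halves that number. When none remains, each nest has a single active line. □

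### 2.2. Reduction to a quadratic subproblem

Fix a nest, drop its index, and order its products so that $v_1\le\dots\le v_n$. For given $\lambda$ and an assortment $S$ with $V=V(S)>0$, write

$$R=\frac{W(S)}V,\qquad d=R-\lambda,\qquad h(z)=\lambda z+dz^{1-\gamma},\qquad \mu=h'(1)=\lambda+(1-\gamma)d.$$

Then $h(1)=R$ and $h''(z)=\gamma(\gamma-1)d\,z^{-\gamma-1}$. Since $f_\lambda(S)=V^\gamma d$, every $T$ with $V(T)>0$ satisfies

$$f_\lambda(T)-f_\lambda(S)=V(T)^{\gamma-1}\Big(W(T)-V\,h\big(V(T)/V\big)\Big).\tag{3}$$

Thus, if $S$ is optimal, the points $(V(T),W(T))$ lie on or below a curve through $(V,W(S))$. We replace this curve by a parabola.

**Proposition 2.** *Let $\lambda\in[0,1]$, and let $S$ maximize $f_\lambda$ over a family $\mathcal C$, with $V=V(S)>0$. Suppose that*

*(a) $|(1-\gamma)d|\le\Gamma$, and*

*(b) $W(T)-W(S)\le V(T)$ for all $T\in\mathcal C$.*

*Then, for all $T\in\mathcal C$,*

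$$W(T)-W(S)\le\mu\,(V(T)-V)+\frac{8\Gamma^2}{V}(V(T)-V)^2.\tag{4}$$

*Both hypotheses hold if the revenues lie in $[0,1]$.*

*Proof.* By (a), $-\Gamma\le\mu\le\Gamma+1$. Put $z=V(T)/V$.

On $[\Gamma/(\Gamma+1),\infty)$ we have $|h''|\le\Gamma^2(1+1/\Gamma)^{\Gamma+1}\le4\Gamma^2$. If $z$ lies in this interval, (3) and Taylor's theorem give

$$W(T)/V\le h(z)\le R+\mu(z-1)+2\Gamma^2(z-1)^2.$$

Otherwise $u=1-z>1/(\Gamma+1)$, and (b) gives

$$\frac{W(T)-W(S)}V-\mu(z-1)\le1+(\Gamma+1)u\le2(\Gamma+1)^2u^2\le8\Gamma^2u^2.$$

This proves (4). For revenues in $[0,1]$ we have $|d|\le1$ and $W(T)\le V(T)$, which imply (a) and (b). □

The curvature in (4) depends on the unknown $V$, so we try a few scales. Let $P_k=v_0+v_1+\dots+v_k$ for $0\le k\le n$. Keep $P_n$. Then scan $P_{n-1},\dots,P_0$, keeping a value if it is positive and at most half of the last one kept. Call the resulting set $\mathcal U$.

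Set $L=66\Gamma^2$. For $U\in\mathcal U$, let $C=32\Gamma^2/U$ and define

$$g_\theta(S)=W(S)-\theta\,v(S)-C\,v(S)^2,\qquad H(\theta)=\max_{S\in\mathcal C}g_\theta(S),\qquad \theta\ge-L.\tag{5}$$

The function $H$ is convex and piecewise affine. A *piece* is a maximal nondegenerate interval on which it is affine. The slope and intercept of a piece determine $v(S)$ and $W(S)$. If $\emptyset\in\mathcal C$, then $H=0$ on $[1,\infty)$, and the last piece belongs to the empty assortment.

**Proposition 3.** *We have $|\mathcal U|\le\ell$. For any family $\mathcal C$ containing $\emptyset$, the pieces of the functions (5), over all $U\in\mathcal U$, yield a candidate list for $[0,1]$.*

*Proof.* Since $P_n/P_1\le n\kappa$, at most $1+\log_2(n\kappa)$ of $P_1,\dots,P_n$ are kept. Allowing for $P_0$ gives the first claim.

Let $S$ maximize $f_\lambda$. If $V(S)=0$, then $S=\emptyset$, which is listed. Otherwise, let $k$ be the least index with $P_k\ge V=V(S)$. If $k=0$, then $V=P_0$. If $k\ge1$, then $V>P_{k-1}$, so $S$ contains a product of index at least $k$. Hence $v_k\le V$ and $P_k<2V$. In both cases some $U\in\mathcal U$ satisfies $U/2<P_k\le U$, and therefore $U/4<V\le U$.

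For this scale, $C>8\Gamma^2/V$. Take $\theta=\mu-2Cv(S)$, so that $\theta\ge-\Gamma-64\Gamma^2>-L$. For $T\in\mathcal C$ and $\Delta=v(T)-v(S)$,

$$g_\theta(T)-g_\theta(S)=W(T)-W(S)-\mu\Delta-C\Delta^2.$$

By (4), this is nonpositive, and it is negative if $\Delta\ne0$. The line of $S$ therefore equals $H$ on a neighborhood of $\theta$. □

### 2.3. Algorithmic details

The functions (5) do not involve $\lambda$, so each is computed only once.

**Algorithm 1: Exact solution of the AOPNL**

1. In each nest, sort the products by weight and form $\mathcal U$.
2. For each $U\in\mathcal U$, compute $H$ by adding one product at a time (Section 3).
3. In each nest, merge the lists of pieces into a candidate list.
4. Select one entry per nest by Proposition 1, and recover the corresponding assortments.

**Theorem 1.** *Algorithm 1 is deterministic and returns an optimal solution of every instance of (1), with or without per-nest cardinality limits. If the revenues are $\phi$-smooth, its expected running time is*

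$$O\big(K\,\Gamma^2\phi\,\ell\,mn\log^2(2\Gamma\phi n)\big),$$

*where $K=1$ in the unconstrained case. The implied constant is absolute, and the algorithm does not need to know $\phi$.*

The proof is completed in Section 3.3.

## 3. Subproblem analysis and dynamic programming

Fix a nest and a scale. Let $\mathcal C_{k,j}$ consist of the subsets of $\{1,\dots,k\}$ with at most $j$ elements, and let $H_{k,j}$ be the function (5) for this family. Then $H_{0,j}=H_{k,0}=0$. In the unconstrained case we use only $j=\infty$, with $\infty-1=\infty$.

For $k,j\ge1$, abbreviate $G=H_{k-1,j}$ and $G^-=H_{k-1,j-1}$. Expanding the square gives $g_\theta(S\cup\{k\})=g_{\theta+2Cv_k}(S)+v_k(r_k-\theta-Cv_k)$ for $k\notin S$. Hence

$$H_{k,j}(\theta)=\max\big\{G(\theta),\ G^-(\theta+2Cv_k)+v_k(r_k-\theta-Cv_k)\big\}.\tag{6}$$

The shift is to the right, so the recursion stays in the domain $[-L,\infty)$.

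### 3.1. The number of pieces

We first show that the total weight of a maximizer cannot jump by more than the weight of one departing product.

**Proposition 4.** *Let $j'\le j$. Suppose that $S$ maximizes $g_\theta$ over $\mathcal C_{k,j'}$, that $T$ maximizes $g_\theta$ over $\mathcal C_{k,j}$, and that $v(S)>v(T)$. Then $v(S)-v(T)\le v_p$ for some $p\in S\setminus T$.*

*Proof.* Let $p$ be a heaviest product of $S\setminus T$. If $|T|<j$, move $p$ from $S$ to $T$ and put $\delta=v_p$.

Otherwise $|T\setminus S|\ge|S\setminus T|\ge1$, while $v(T\setminus S)<v(S\setminus T)$. A lightest product $p'$ of $T\setminus S$ thus has $v_{p'}<v_p$. Swap $p$ and $p'$, and put $\delta=v_p-v_{p'}$.

In both cases the new sets belong to their respective families, and $0<\delta\le v_p$. The sum of their objective values changes by $2C\delta\,(v(S)-v(T)-\delta)$. By optimality, this is not positive. □

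The next statement is more general than needed here, because Section 4 uses it again.

**Proposition 5.** *Let the revenues be $\phi$-smooth, and let $q>0$. On a fixed family $\mathcal C$, consider*

$$e_\theta(S)=\alpha_SW(S)-\beta_S\theta-\zeta_S,$$

*where $\alpha_S>0$, $\beta_S$ and $\zeta_S$ are not random. Call $\theta$ marked if $e_\theta$ has maximizers $S,T$ and there is $p\in S\setminus T$ with*

$$0<\beta_S-\beta_T\le q\,\alpha_Sv_p.$$

*The expected number of marked points in a fixed bounded interval $J$ is at most $q\phi n|J|$.*

*Proof.* Fix $p$ and condition on all revenues other than $r_p$. We count the points marked with this $p$. We may assume that some member of $\mathcal C$ contains $p$ and some member omits it. For $S\ni p$ and $T\not\ni p$,

$$e_\theta(S)-e_\theta(T)=\alpha_Sv_p\big(r_p-\sigma_{S,T}(\theta)\big),$$

where $\sigma_{S,T}$ is an affine function that does not depend on $r_p$. Its slope is $(\beta_S-\beta_T)/(\alpha_Sv_p)$. Put $\sigma=\min_{S\ni p}\max_{T\not\ni p}\sigma_{S,T}$.

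If $S$ and $T$ are both maximizers at $\theta$, then $\sigma_{S,T'}(\theta)\le r_p\le\sigma_{S',T}(\theta)$ for all $S'\ni p$ and $T'\not\ni p$. Consequently $\sigma(\theta)=\sigma_{S,T}(\theta)=r_p$.

Cut $J$ at the finitely many points where two distinct functions $\sigma_{S,T}$ meet. Almost surely, $r_p$ differs from the values of $\sigma$ at these points and at the ends of $J$. On each open cell, $\sigma$ is affine, and any $\sigma_{S,T}$ that meets it there coincides with it. Thus each point marked with $p$ lies in a cell on which $\sigma$ has slope in $(0,q]$ and takes the value $r_p$.

Such a cell, of length $w$, contains at most one solution of $\sigma(\theta)=r_p$, and contains one with probability at most $\phi qw$. Sum over the cells and then over $p$. □

By Proposition 4 with $j'=j$, every breakpoint of $H_{k,j}$ is marked for $\alpha_S=1$, $\beta_S=v(S)$ and $q=1$. Therefore, for $\phi$-smooth revenues,

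$$\mathbb E[\text{number of pieces of }H_{k,j}]\le1+\phi n(L+1).\tag{7}$$

### 3.2. Revenue thresholds

Scanning all pieces at each use of (6) would give a bound quadratic in $n$. To avoid this, define

$$\tau(\theta)=\theta+Cv_k+\frac{G(\theta)-G^-(\theta+2Cv_k)}{v_k}.$$

The second term of (6) is strictly larger exactly when $r_k>\tau(\theta)$. The function $\tau$ is continuous and piecewise affine, and the only revenues it depends on are $r_1,\dots,r_{k-1}$.

**Proposition 6.** *The function $\tau(\theta)-2\theta$ is nonincreasing, and $\tau(-L)-\tau(1)\le2(L+1)$.*

*Proof.* Let $x(\theta)$ and $x^-(\theta)$ be the weights $v(S)$ of maximizers defining $G(\theta)$ and $G^-(\theta)$. They are unique outside a finite set, and $-x$ and $-x^-$ are the derivatives of $G$ and $G^-$.

By convexity, $x^-$ is nonincreasing. All earlier products weigh at most $v_k$, so Proposition 4 gives $x^-(\theta)\le x(\theta)+v_k$. Outside a finite set, therefore,

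$$\tau'(\theta)=1+\frac{x^-(\theta+2Cv_k)-x(\theta)}{v_k}\le2.$$

This proves the first claim.

Removing a product $p<k$ from an assortment lowers $g_{-L}$ by at most $v_p(r_p+L)\le v_k(L+1)$. Hence

$$G(-L)-G^-(-L)\le v_k(L+1).$$

Next, let $S$ attain $G^-(-L)$. From $0\le g_{-L}(S)\le(L+1)v(S)-Cv(S)^2$ we get $Cv(S)\le L+1$. Thus

$$G^-(-L)-G^-(-L+2Cv_k)\le2Cv_k\,v(S)\le2v_k(L+1).$$

Adding the two bounds gives $\tau(-L)\le-L+Cv_k+3(L+1)$. Finally, $\tau(1)=1+Cv_k$. □

On an interval $[a,b]\subseteq[-L,1]$, all values of $\tau$ consequently lie in the *bracket*

$$B[a,b]=\big[\tau(b)-2(b-a),\ \tau(a)+2(b-a)\big].$$

Its length is $\tau(a)-\tau(b)+4(b-a)$. This quantity is nonnegative and is additive when an interval is split. Hence, for any subintervals of $[-L,1]$ with disjoint interiors,

$$\sum|B[a,b]|\le|B[-L,1]|\le6(L+1).\tag{8}$$

Although $\tau$ may oscillate many times, (8) implies that a smooth revenue falls in few of these brackets on average.

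### 3.3. A tailored search algorithm

We store a piece as the triple (left endpoint, $v(S)$, $W(S)$). The pieces of the second term of (6) arise from those of $G^-$ by adding the single vector

$$(-2Cv_k,\ v_k,\ v_kr_k).\tag{9}$$

Keep the triples in a balanced search tree with subtree sizes. Each non-root node stores the difference between its triple and its parent's, so a rotation changes only a constant number of stored differences. Translating a whole list changes only the root.

For lists of size $O(s)$, search, rank, selection, split and concatenation take $O(\log s)$ time [20]. Copying the modified paths preserves old versions at the same asymptotic cost [9]. In particular, a translated copy of any contiguous sublist can be extracted and appended to another list in $O(\log s)$ time.

**Proposition 7.** *Given the trees for $G$ and $G^-$, a deterministic procedure constructs the tree for $H_{k,j}$. For $\phi$-smooth revenues, its expected running time is $O(\Gamma^2\phi\log^2(2\Gamma\phi n))$.*

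*Proof.* Let $s\ge2$ be the total number of pieces of $G$ and $G^-$. There are two types of *knots*: breakpoints of $G$, and breakpoints of $G^-$ shifted by $-2Cv_k$.

*The subdivision.* Define a binary tree of intervals with root $[-L,1]$. An interval with no interior knot is a leaf, and $\tau$ is affine on it. Any other interval is split at a median interior knot of the type that is more numerous there. Each child has at most three quarters as many interior knots as its parent, so the depth is $O(\log s)$.

This tree and its brackets do not depend on $r_k$. We never build it in full. The bracket and the children of a given interval can be computed in $O(\log s)$ time.

*The search.* Starting at the root, process an interval $[a,b]$ as follows.

- If $r_k$ is below $B[a,b]$, output $[a,b]$ as a block on which the first term of (6) is maximal.
- If $r_k$ is above $B[a,b]$, output it as a block on which the second term is maximal.
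- If $r_k\in B[a,b]$ and the interval is a leaf, compare $r_k$ with the affine function $\tau$ and output at most two blocks. Use the first term if $\tau\equiv r_k$.
- Otherwise, process the left child and then the right child.

*The new function.* For each nondegenerate block, from left to right, append the corresponding sublist of $G$, or of $G^-$ translated by (9). Trim its first piece to the start of the block. Merge the two pieces at the junction if their slopes agree. Finish in the same way with the zero function on $[1,\infty)$.

By (6), the result represents $H_{k,j}$ on every input. This function is a maximum of $s$ affine functions, so all lists involved have size $O(s)$. Each block therefore costs $O(\log s)$.

*The expected cost.* Condition on all revenues except $r_k$. Call a node *active* if its bracket contains $r_k$. Nodes of equal depth have disjoint interiors, so by (8) the expected number of active nodes at each depth is at most $6\phi(L+1)$. Every visited node other than the root is a child of an active node, and each visited node outputs at most two blocks. The conditional expected cost is thus $O(\phi L\log^2s)$.

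Finally, $\ln^2(s+e)$ is concave for $s\ge0$. Jensen's inequality and (7) give $\mathbb E[\log^2s]=O(\log^2(2\Gamma\phi n))$. □

*Proof of Theorem 1.* Propositions 1, 3 and 7 show that the selected entries form an optimal solution.

To recover an assortment, choose $\theta$ in the interior of its piece and trace (6) backwards through the stored trees. This produces a maximizer of $g_\theta$. Since $\theta$ is not a breakpoint, the maximizer has the required $v(S)$ and $W(S)$. Tracing uses at most one evaluation of $\tau$ per application of (6), which is within the cost bound of Proposition 7.

There are at most $m\ell nK$ applications of (6), so Step 2 takes expected time (2). By (7), each candidate list has expected length $O(\Gamma^2\phi\ell n)$. Each function $H$ supplies its pieces in order of weight, so merging costs $O(\log(n+1))$ per entry. These costs, the initial sorting and Proposition 1 all fit within (2). □

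## 4. Tightness and extensions

The results of this section use the following description of unconstrained maximizers. Part (i) extends the revenue-ordering property of [6]. The first assertion of part (ii) corresponds to Propositions 4(iii) and 7(ii) of [1].

**Proposition 8.** *Consider an unconstrained nest with arbitrary nonnegative revenues. Let $S$ maximize $f_\lambda$, with $V(S)>0$, and define $d,\mu$ as in Section 2.2.*

*(i) If $(1-\gamma)d\ge0$, then $\{k:r_k>\mu\}\subseteq S\subseteq\{k:r_k\ge\mu\}$, and the last set is also a maximizer.*

*(ii) If $(1-\gamma)d<0$, then $S$ contains every product with $r_k\ge\lambda$. Moreover, if $T$ is a maximizer with $V(T)<V(S)$, then $V(S)-V(T)\le v_p$ for every $p\in S\setminus T$.*

*Proof.* See Appendix. □

### 4.1. The size of candidate lists

In the polynomial case of [6], $n+1$ candidates per nest suffice. With smooth revenues and any fixed $\gamma\ne1$, the corresponding number is of order $\phi n$.

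**Theorem 2.** *Consider an unconstrained nest.*

*(i) For $\phi$-smooth revenues, the shortest candidate list for $[0,1]$ has expected length at most $1+n+\Gamma\phi n$.*

*(ii) For each $\gamma\ne1$ there are constants $c_\gamma,\phi_\gamma>0$ with the following property. For $\phi\ge\phi_\gamma$ and $n\ge2\log_2\phi$, there is a nest with parameter $\gamma$, independent $\phi$-smooth revenues and $\kappa=O(\phi n)$ in which, almost surely, at least $c_\gamma\phi n$ assortments are each the unique maximizer of $f_\lambda$ for some $\lambda\in(0,1)$.*

*Proof.* See Appendix. □

In this range, writing down candidate lists for $m$ such nests takes $\Omega(\phi mn)$ time. This is a lower bound for methods that produce such lists, and not for all algorithms.

### 4.2. Arbitrary revenues

An algorithm can supply the perturbation itself. Some care is needed because $Z$ may be much smaller than the largest revenue $r_{\max}$. Here we also allow uniform random real numbers at unit cost.

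**Theorem 3.** *There is a randomized algorithm that, for every unconstrained instance with $Z>0$ and every $\varepsilon\in(0,1)$, always returns a solution of value at least $(1-\varepsilon)Z$. Its expected running time is*

$$O\Big(\Gamma^2\ell\,mn\Big(\frac1\varepsilon+\log\frac{r_{\max}}Z\Big)\log^2\frac{2\Gamma n}\varepsilon\Big).$$

*Proof.* See Appendix. □

We know of no earlier scheme for general parameters that is nearly linear in $mn/\varepsilon$. The scheme of [16] covers a capacity constraint, which Theorem 3 does not.

### 4.3. Capacity constraints

**Proposition 9.** *Suppose that products have positive integer sizes and that each nest has a positive integer capacity of at most $Q$. There is a deterministic exact algorithm whose expected running time, for $\phi$-smooth revenues, is $O(\Gamma^2\phi\,\ell\,mn^3Q)$.*

*Proof.* See Appendix. □

## 5. Conclusion

We gave an exact method for the general Nested Logit assortment problem, including per-nest cardinality limits, and bounded its expected running time under smooth revenues. Without constraints, for bounded $\phi$ and $\Gamma$ and polynomial weight ratios, the bound is nearly linear in the number of products.

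The results are theoretical. We have neither optimized the constants nor tested an implementation, and we claim no polynomial worst-case bound for exact optimization. It remains open whether the factor $\ell$ can be removed, and whether a method that avoids complete candidate lists can stay nearly linear in $mn$ while depending sublinearly on $\phi$.

## Appendix A.

**Proof of Proposition 8.** Write $V=V(S)$.

(i) The function $h$ is concave, so it lies below its tangent at $1$. By (3),

$$W(T)-\mu V(T)\le W(S)-\mu V$$

whenever $V(T)>0$. If some $T$ has $V(T)=0$, then $f_\lambda(S)\ge0$, so $d\ge0$. The right-hand side equals $\gamma dV\ge0$, and the inequality holds for that $T$ too.

Thus $S$ maximizes $\sum_{k\in S}v_k(r_k-\mu)$, which gives the inclusions. The set $T=\{k:r_k\ge\mu\}$ attains equality in the display, and $V(T)\ge V>0$. Hence $W(T)\ge Vh(V(T)/V)$, and $T$ is a maximizer by (3).

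(ii) Write $f_\lambda(S)=V^{\gamma-1}E$, where $E=W(S)-\lambda V=dV$. Adding a product with $r_k\ge\lambda$ strictly increases $V$ and does not decrease $E$. Since $(\gamma-1)E>0$, it strictly increases $f_\lambda$. So all such products belong to $S$.

For the second assertion, $f_\lambda(T)=f_\lambda(S)\ne0$ implies $V(T)>0$. Suppose that $v_p<V-V(T)$. The weights of $S\setminus\{p\}$ and $T\cup\{p\}$ then lie strictly between $V(T)$ and $V$, and sum to $V+V(T)$. The function $h$ is strictly convex, so (3) gives

$$W(S\setminus\{p\})+W(T\cup\{p\})<V\big(h(1)+h(V(T)/V)\big)=W(S)+W(T).$$

The two ends are equal, a contradiction. □

**Proof of Theorem 2.** (i) One assortment per piece of $\max_Sf_\lambda(S)$ on $[0,1]$ gives a candidate list. At a breakpoint in $(0,1)$, let $S$ be optimal just to the left and $T$ just to the right. Then $V(S)>V(T)$, and different breakpoints have different sets $S$.

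The revenues are almost surely distinct. In case (i) of Proposition 8, $S$ is therefore one of the $n$ nonempty revenue-ordered assortments. This accounts for at most $n$ breakpoints.

In case (ii), take $p\in S\setminus T$. Since $1-z^\gamma\le\Gamma(1-z)$ on $[0,1]$,

$$0<V(S)^\gamma-V(T)^\gamma\le\Gamma V(S)^{\gamma-1}v_p.$$

Apply Proposition 5 with $\beta_S=V(S)^\gamma$, $\alpha_S=V(S)^{\gamma-1}$ and $q=\Gamma$, taking $\alpha_S=1$ if $V(S)=0$. It bounds the expected number of these breakpoints by $\Gamma\phi n$.

(ii) *The instance.* Put

$$c=\tfrac18|\gamma-1|\min\{\gamma,1\},\qquad \rho=c\,2^{-\gamma-3},\qquad \phi_\gamma=4096/\rho,\qquad \eta=1/\phi.$$

Then $\rho\le\min\{\gamma,1\}$ and $\eta\le\min\{\gamma,1\}/4$. Let $t$ be the largest integer with $2^t\le\rho\phi/2048$, and put $\delta=2^{-t}$.

- If $\gamma<1$, set $v_0=1$ and $a=\gamma/2$.
- If $\gamma>1$, set $v_0=0$ and $a=0$. Include an *anchor* product of weight $1$, with revenue uniform on $[1-\eta,1]$.

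Include $t$ *coarse* products of weights $2^j\delta$, for $0\le j<t$. The remaining products are *fine*. There are at least $n/2$ of them, and they have equal weights summing to $\delta/2$. Coarse and fine revenues are uniform on $[a,a+\eta]$, and all revenues are independent. Note that $\kappa\le2n/\delta=O(\phi n)$.

For now consider only assortments containing the anchor, if there is one. All of them have $V(S)\in[1,2]$.

*A test for unique optimality.* Fix such an $S$ and a number $\mu\in(a,a+\eta)$. Set $\lambda=(\mu-(1-\gamma)R)/\gamma$. Then $\mu$ agrees with its definition in Section 2.2, and $\gamma d=R-\mu$.

If $\gamma<1$, then $R\le(a+\eta)/2$. Hence $\mu-R\ge\gamma/8$ and $0<\lambda\le3/4$.

If $\gamma>1$, then $R\ge(1-\eta)/2$. Hence $R-\mu\ge1/8$ and $0<\mu<\lambda<R\le1$. In this case $f_\lambda(S)>0$, and the anchor's revenue is at least $R>\lambda$. By Proposition 8(ii), every maximizer contains the anchor, so our restriction loses nothing.

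In both cases, $h''(z)=(\gamma-1)(R-\mu)z^{-\gamma-1}\ge c\,2^{-\gamma-1}$ for $0<z\le2$. By (3), Taylor's theorem and $V(S)\le2$, the set $S$ is the unique maximizer provided that every other $T$ under consideration satisfies

$$\sum_{k\in T\setminus S}v_k(r_k-\mu)-\sum_{k\in S\setminus T}v_k(r_k-\mu)<\rho\,(V(T)-V(S))^2.\tag{10}$$

*Many assortments pass the test.* Identify sets of coarse products with integers $u\in[0,2^t)$ through their binary digits. Call $u$ *good* if $|u-u'|\ge2^{j/2}/16$ for every other such integer $u'$, where $j$ is the highest digit in which they differ.

Fix $j$. Two integers whose highest differing digit is $j$ lie in opposite halves of an aligned block of $2^{j+1}$ integers. At most $2\cdot2^{j/2}/16$ members of a block are at distance less than $2^{j/2}/16$ from the opposite half. The fraction of integers that are not good is therefore at most

$$\frac1{16}\sum_{j\ge0}2^{-j/2}<\frac14.$$

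Take a good $u$, and a value $\mu\in(a,a+\eta)$ different from all fine revenues. Let $S$ consist of the coarse set $u$, the fine products with $r_k>\mu$, and the anchor if present. Each fine product on which $T$ differs from $S$ contributes a negative amount to the left side of (10). This proves (10) when the coarse parts agree.

Suppose instead that $T$ has coarse part $u'\ne u$, with highest differing digit $j$. The left side of (10) is less than $2^{j+1}\delta\eta$. Also $|V(T)-V(S)|\ge|u-u'|\delta/2$, so the right side is at least

$$\rho\,2^j\delta^2/1024\ge2^{j+1}\delta\eta,$$

by the choice of $t$. Hence (10) holds.

Almost surely, varying $\mu$ produces at least $n/2$ different fine sets. Since $2^t>\rho\phi/4096$, we obtain at least $\frac34\,2^t\cdot\frac n2\ge c_\gamma\phi n$ unique maximizers, with $c_\gamma=3\rho/2^{15}$. □

**Proof of Theorem 3.** *One perturbed solve.* Suppose that the revenues are scaled so that $Z\le1/4$. Individual revenues may exceed one. Let $0<\eta\le1/16$. In each nest, leave the set $N^+=\{k:r_k\ge1/2\}$ unchanged, and add an independent uniform number from $[0,\eta]$ to every other revenue. The modified revenues lie in $[0,1]$ and are $(1/\eta)$-smooth.

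Purchase probabilities sum to at most one, so the value of every solution increases by between $0$ and $\eta$. The new optimum $Z'$ thus satisfies

$$Z\le Z'\le Z+\eta<1/2.$$

We construct candidate lists for $[0,1/2]$ in the perturbed instance. Let $S$ maximize $f_\lambda$, where $\lambda\le1/2$ and $V=V(S)>0$. There are three cases.

1. $(1-\gamma)d\ge0$. By Proposition 8(i), a revenue-ordered assortment is a maximizer.

2. $-\Gamma\le(1-\gamma)d<0$. By Proposition 8(ii), $S\supseteq N^+$. For all $T\supseteq N^+$ we have $W(T)-W(S)\le W(T\setminus N^+)\le V(T)$. Thus Proposition 2 applies to the family of supersets of $N^+$. The differences in (4) do not involve $N^+$, so the proof of Proposition 3 applies to the products outside $N^+$, with $v_0+v(N^+)$ in place of $v_0$. Hence $S\setminus N^+$ is represented by a piece of one of at most $\ell$ functions (5), and these involve only the smooth revenues.

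3. $(1-\gamma)d<-\Gamma$. Since $d\ge-1/2$, this forces $\gamma>1$, $d>1$ and $(\gamma-1)d>1$. Suppose that some $k\notin S$ has $v_k=yV$ with $0<y\le1$. Using $1+u\ge2^u$ and $1-u/2\ge2^{-u}$ on $[0,1]$, we get
$$\frac{f_\lambda(S\cup\{k\})}{f_\lambda(S)}\ge(1+y)^{\gamma-1}\Big(1-\frac y{2d}\Big)\ge2^{\,y(\gamma-1-1/d)}>1,$$
a contradiction. Therefore $S=\{k:v_k\le V\}$, a prefix of the weight order.

It suffices to list all prefixes of the revenue order and of the weight order, including the empty set, together with the pieces from case 2 with $N^+$ added. By Propositions 1 and 7 and inequality (7), the perturbed instance is solved exactly in expected time

$$O\big(\Gamma^2\ell\,mn\,\eta^{-1}\log^2(2\Gamma n/\eta)\big).$$

Its optimal solution has unperturbed value at least $Z'-\eta\ge Z-\eta$.

*Finding the scale.* First scale the revenues so that the largest is $1/4$, which ensures $Z\le1/4$. Perform a perturbed solve with $\eta=1/16$. If $Z'\le1/8$, double all unperturbed revenues and repeat with fresh randomness. The inequality $Z\le1/4$ is preserved.

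There are at most $1+\log_2(r_{\max}/Z)$ rounds, and the last has $Z'>1/8$. At that scale $Z>1/16$. A final solve with $\eta=\varepsilon/16$ loses at most $\varepsilon Z$. Summing the costs proves the theorem. □

**Proof of Proposition 9.** Propositions 1 and 3 apply to the capacitated families. Let $j\in\{0,\dots,Q\}$ now denote available capacity. If product $k$ has size $c_k$, then (6) holds with $G^-=H_{k-1,j-c_k}$, and its second term is omitted when $c_k>j$.

At a breakpoint, take maximizers $S,T$ with $v(S)>v(T)$. A heaviest product $p\in S\setminus T$ satisfies $v(S)-v(T)\le nv_p$. Proposition 5 with $q=n$ shows that each function has $O(\Gamma^2\phi n^2)$ pieces in expectation.

Compute each maximum in (6) by a linear scan of the two lists. There are $O(m\ell nQ)$ scans. Merging the candidate lists, selecting the entries and tracing back fit within the same bound. □
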